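\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Gradient Descent with Reused Perturbations:\\
A Fourth-Root Law for Differential Privacy}
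\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy gradient descent draws a new Gaussian vector at each of its $N$ steps, and on convex objectives the privacy parameter of its last iterate grows as $\sqrt N$. Objective perturbation draws one vector and keeps it, but its finite iterates have been certified only for generalized linear models, after a burn-in. We determine what happens between these extremes. For all smooth convex objectives, with or without convex constraints, we prove that a perturbation may be reused for about $\sqrt m$ consecutive steps whenever $m$ more steps follow, and that the last iterate is then charged once per draw. At a fixed noise level this lowers the Gaussian privacy parameter from order $\sqrt N$ to order $N^{1/4}$, and from $\sqrt\kappa$ to $\kappa^{1/4}$ at condition number $\kappa$. The guarantee is free of the dimension and needs neither Hessian regularity nor a burn-in. It is also optimal: among all noise sequences formed linearly from $K$ Gaussian vectors, the best worst-case privacy parameter has order $\max\{N^{1/4},N/K^{3/2}\}$. If perturbations are reused for polynomially longer than the square-root rule allows, the parameter jumps to order $N$. We also obtain a last-iterate guarantee for general temporally correlated Gaussian noise.
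\end{abstract}

\section{Introduction}\label{sec:intro}

Gradient perturbation and objective perturbation are two standard routes to private empirical risk minimization \citep{bassily2014,chaudhuri2011}. When the optimizer is gradient descent, both run the recursion
\[
    w_{k+1}=w_k-\eta\bigl(\nabla F_S(w_k)+z_k\bigr),\qquad z_k\sim\Normal(0,\sigma^2I_d),
\]
on the objective $F_S$ of a dataset $S$, and release $w_N$. They differ only in the joint law of the noise. The first takes the $z_k$ independent, and the second takes them all equal.

For independent noise the worst-case privacy of $w_N$ is known exactly. Let $G$ bound the effect of one record on the gradient, and measure privacy by the parameter of Gaussian differential privacy (GDP). On smooth convex objectives the parameter is $\sqrt N\,G/\sigma$, the same as if every iterate were published. Under strong convexity it levels off at order $\sqrt\kappa\,G/\sigma$ when $\eta$ is the inverse smoothness constant \citep{bok2024}.

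\citet{watkins2026} recently analyzed the other extreme. With a single perturbation, their privacy bound for $w_N$ does not grow with $N$ at all. It requires a strongly convex generalized linear model (GLM) with a Lipschitz Hessian, and enough iterations to come very close to the perturbed minimizer. They also identify the obstacle to treating earlier iterates. The influence of the perturbation on $w_N$ is a sum of ordered products of curvature matrices that need not commute, and such products need not be positive. The contributions that one vector makes at different times may therefore work against each other.

For how long can a perturbation be reused when only convexity and smoothness are known, and how much privacy can reuse gain? We answer both questions up to constant factors.

The answer rests on a geometric fact. A gradient step can turn the difference between two trajectories, but it cannot do so without shortening it. Turning through a constant angle within $b$ steps removes a fraction of order $1/b$ of the length. In a coupling of two neighboring runs, the difference has length of order $m\eta G$ when $m$ steps remain, so such a turn removes order $m\eta G/b$. A shift of the perturbation, fixed for $b$ steps, is meant to remove order $b\eta G$. If $b^2\lesssim m$, then turning away from the shift brings the runs together at least as fast as the shift would have.

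\paragraph{Contributions.}
Write $N_\star\asymp\min\{N,1/(\eta\mu)\}$ for the effective number of steps at strong convexity $\mu\ge0$.
\begin{itemize}
\item \textbf{A privacy bound that counts draws} (Theorem~\ref{thm:draws}). If $K$ perturbations are used in blocks that obey an explicit square-root rule, then $w_N$ is $2\sqrt K\,G/\sigma$-GDP. The block lengths $\dots,3,3,3,2,2,2,1,1,1$ give a parameter $O(N_\star^{1/4})\,G/\sigma$. The factor $2$ can be brought arbitrarily close to its limit $1$ by shortening the blocks by a constant factor.

\item \textbf{The optimal trade-off over all temporal correlations} (Theorem~\ref{thm:optimal}). For every $K$, the best worst-case parameter attainable by linear combinations of $K$ Gaussian vectors, with variance at most $\sigma^2$ at each step, is
\[
    \Theta\Bigl(\max\Bigl\{N_\star^{1/4},\ \frac{N_\star}{K^{3/2}}\Bigr\}\Bigr)\,\frac G\sigma .
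\]
No correlation improves on the fourth root, and order $\sqrt{N_\star}$ draws are necessary and sufficient to reach it.

\item \textbf{A discontinuous transition} (Theorem~\ref{thm:transition}). If the $j$-th block from the end has length about $j^a$, the parameter on convex objectives has order $N^{1/(2+2a)}$ for $a\le1$ and order $N$ for every $a>1$.

\item \textbf{General correlated noise, and utility} (Theorems~\ref{thm:correlated} and~\ref{thm:utility}). We bound the privacy of the last iterate for any nonsingular temporal covariance. Autoregressive noise attains the fourth root up to a logarithm. Reuse preserves the minimax excess-risk rate up to a logarithm, and it lowers the noise floor on well-conditioned data by a factor of order $\sqrt N$.
\end{itemize}

Section~\ref{sec:setup} defines the mechanism, Section~\ref{sec:results} gives the results and sketches their proofs, and Section~\ref{sec:discussion} discusses their scope. Appendices~\ref{app:shift}--\ref{app:external} contain the full proofs.

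\section{Related work}\label{sec:related}

\paragraph{Objective perturbation.}
The exact minimizer of a linearly perturbed objective was analyzed by \citet{chaudhuri2011}, \citet{kifer2012} and \citet{redberg2023}. \citet{iyengar2019} permit an inexact solve followed by output noise. \citet{watkins2026} remove the output noise for gradient descent on GLMs, by inverting the map from the perturbation to the iterate. Each of our blocks is a run of their mechanism, started where the previous block ended. Our blocks are far too short to converge, and we do not certify their endpoints separately.

\paragraph{Last-iterate privacy with independent noise.}
\citet{feldman2018} introduced privacy amplification by iteration. Bounds that stay finite as $N\to\infty$ were proved by \citet{chourasia2021}, \citet{ye2022} and \citet{altschuler2022}, and \citet{bok2024} found the exact value under strong convexity. \citet{cyffers2023} treat noisy fixed-point iterations. These analyses use fresh noise at each step. We adopt their strategy of steering one run onto the other by shifting the noise, in the explicit form given by \citet{bok2024}; the strategy goes back to \citet{arnaudon2006}. Our new ingredient is Lemma~\ref{lem:shift}, which shows that the shift can be held fixed for many steps at no loss.

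\paragraph{Correlated noise.}
Matrix mechanisms correlate the noise over time, typically negatively \citep{kairouz2021,denisov2022,koloskova2023,pillutla2025}. Their accounting protects the whole sequence of noisy gradients. In our full-batch setting it cannot improve on $\sqrt N$ at a given noise level: if the temporal covariance has $\Sigma_{kk}\le\sigma^2$, the parameter it certifies is at least
\[
    G\max_{\varepsilon\in\{\pm1\}^N}(\varepsilon^\top\Sigma^{-1}\varepsilon)^{1/2}\ \ge\ G(\tr\Sigma^{-1})^{1/2}\ \ge\ \sqrt N\,G/\sigma .
\]
Positively correlated errors arise in private variance reduction, where successive gradient differences are perturbed \citep{arora2023,murata2023}. Those methods also protect all iterates, and their gain comes from the smoothness of individual losses along short steps. We know of no earlier last-iterate analysis of correlated noise for general smooth convex objectives.

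\section{Setup}\label{sec:setup}

\subsection{Notation and assumptions}

Norms are Euclidean. The set $\W\subseteq\R^d$ is nonempty, closed and convex, and $\Pi$ is the projection onto it. Two datasets are neighbors if they differ by the replacement of one record. Each dataset $S$ determines a differentiable objective $F_S:\R^d\to\R$.

\begin{assumption}[Convexity and smoothness]\label{ass:convex}
Every $F_S$ is $\mu$-strongly convex and $L$-smooth, where $0\le\mu<L$.
\end{assumption}

\begin{assumption}[Gradient sensitivity]\label{ass:sens}
For neighbors $S,S'$, $\sup_w\|\nabla F_S(w)-\nabla F_{S'}(w)\|\le G$, where $G>0$.
\end{assumption}

For instance, let $F_S$ be the average of $n$ convex, $(L-\mu)$-smooth, $L_\ell$-Lipschitz losses plus $\frac\mu2\|w\|^2$. Both assumptions then hold with $G=2L_\ell/n$. We write $\kappa=L/\mu$ when $\mu>0$.

Let $\Phi$ be the standard normal distribution function. A mechanism with output laws $P_S$ is \emph{$\gamma$-GDP} \citep{dong2022} if, for all neighbors $S,S'$ and Borel sets $E$,
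\begin{equation}\label{eq:gdp}
    P_S(E)\le\Phi\bigl(\Phi^{-1}(P_{S'}(E))+\gamma\bigr).
\end{equation}
This implies $(\gamma^2/2+\gamma\sqrt{2\log(1/\delta)},\delta)$-differential privacy for every $\delta\in(0,1)$.

\subsection{The mechanism}

Fix a public $w_0\in\W$, a step size $0<\eta\le1/L$ and a number of steps $N\ge1$. The mechanism computes
\begin{equation}\label{eq:gd}
    w_{k+1}=\Pi\bigl(w_k-\eta(\nabla F_S(w_k)+z_k)\bigr),\qquad 0\le k<N,
\end{equation}
and releases $w_N$ alone. Define
\[
    \rho=1-\eta\mu,\qquad N_\star=\sum_{k=0}^{N-1}\rho^k,\qquad
    \theta=\begin{cases}\eta L&\text{if }\W=\R^d,\\ 1+\eta L&\text{otherwise.}\end{cases}
\]
Thus $1\le N_\star\le\min\{N,1/(\eta\mu)\}$, and $N_\star=N$ if $\mu=0$. For independent $z_k\sim\Normal(0,\sigma^2I_d)$ and $\W=\R^d$, the exact worst-case parameter \citep[Theorems~4.1 and~4.2]{bok2024} is
\begin{equation}\label{eq:independent}
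    \Bigl(\frac{1+\rho}{1+\rho^N}\,N_\star\Bigr)^{1/2}\frac G\sigma\ \ge\ \sqrt{N_\star}\,\frac G\sigma .
\end{equation}

A \emph{schedule} is a list of positive integers $b_1,\dots,b_K$, with partial sums $m_0=0$ and $m_j=b_1+\dots+b_j\le N$. Block $j$ consists of the steps $N-m_j\le k<N-m_{j-1}$. Blocks are thus numbered \emph{from the end}, and $m_{j-1}$ steps follow block $j$. We draw independent $\xi_1,\dots,\xi_K\sim\Normal(0,\sigma^2I_d)$ and set $z_k=\xi_j$ throughout block $j$. Steps before block $K$ may use any noise, including zero, that is independent of the data and of these draws.

The \emph{staircase schedule} has $b_j=\lceil j/q\rceil$, with $q=3$ if $\W=\R^d$ and $q=5$ otherwise. It continues back to step $0$, where its earliest block is cut short.

\section{Main results}\label{sec:results}

We begin with the privacy of reused perturbations and the matching lower bounds. General covariances and utility follow.

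\subsection{Privacy}

\begin{theorem}[One charge per draw]\label{thm:draws}
Let Assumptions~\ref{ass:convex} and~\ref{ass:sens} hold, and let $c>0$. Suppose that the schedule satisfies
\begin{equation}\label{eq:rule}
    (b_j-1)\Bigl(1+\frac{(1+c)\theta}{2}\,b_j\Bigr)\le c\,m_{j-1},\qquad 1\le j\le K,
\end{equation}
and
\begin{equation}\label{eq:cover}
    c\,m_K\ge\min\Bigl\{N-m_K,\ N_\star,\ \frac{\diam\W}{\eta G}\Bigr\}.
\end{equation}
Then $w_N$ is $\gamma$-GDP with $\gamma=(1+c)\sqrt K\,G/\sigma$.
\end{theorem}

Condition \eqref{eq:cover} is automatic when the schedule covers all steps. For $c=1$, $\eta=1/L$ and $\W=\R^d$, condition \eqref{eq:rule} says that a block of length $b$ must be followed by at least $b^2-1$ steps.

\begin{proof}[Proof sketch]
We couple the runs on two neighbors so that they are within $c\,m\eta G$ of each other at every block boundary with $m$ steps remaining. At the start of a block we shift the second run's draw by at most $(1+c)G$, in the direction of the current difference. During the block, the change of dataset adds at most $\eta G$ per step to the distance. The shift should remove $(1+c)\eta G$ per step, but it cannot be redirected when the difference turns. Lemma~\ref{lem:shift} shows that under \eqref{eq:rule} the worst case is a difference that does not turn. The runs therefore meet at step $N$, at the cost of $K$ adaptively chosen Gaussian shifts.
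\end{proof}

\begin{corollary}[Fourth-root law]\label{cor:fourth}
Under Assumptions~\ref{ass:convex} and~\ref{ass:sens}, for every $N\ge1$, the staircase schedule makes $w_N$ $\gamma$-GDP with
\[
    \gamma=2\,\bigl\lceil\sqrt{2qN_\star}\,\bigr\rceil^{1/2}\,\frac G\sigma=O\bigl(N_\star^{1/4}\bigr)\frac G\sigma .
\]
If $0<\diam\W<\infty$, the bound also holds with $\diam\W/(\eta G)$ in place of $N_\star$.
\end{corollary}

\begin{example}
Take $\W=\R^d$, $\eta=1/L$, $\mu=0$ and $N=10^4$. Independent noise needs $\sigma=100\,G$ for $1$-GDP. The staircase uses $244$ draws, and its last $172$ blocks cover $5017$ steps. Applying Theorem~\ref{thm:draws} to these blocks with $c=1$ shows that $\sigma=26.3\,G$ suffices. The variance is smaller by a factor of more than $14$.
\end{example}

\subsection{Optimality}\label{subsec:optimal}

In this subsection $\W=\R^d$, $d\ge4$ and $\eta=1/L$. For a positive semidefinite $N\times N$ matrix $\Sigma$, run \eqref{eq:gd} with $(z_0,\dots,z_{N-1})\sim\Normal(0,\Sigma\otimes I_d)$. Let $\gamma(\Sigma)\in[0,\infty]$ be the least $\gamma$ for which $w_N$ is $\gamma$-GDP for every $w_0$ and every family of objectives satisfying Assumptions~\ref{ass:convex} and~\ref{ass:sens}. The matrix $\Sigma$ has rank at most $K$ exactly when the $z_k$ can be generated as linear combinations of $K$ independent standard Gaussian vectors.

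\begin{theorem}[Optimal privacy from $K$ draws]\label{thm:optimal}
For $N,K\ge1$, let $\gamma_K^*$ be the infimum of $\gamma(\Sigma)$ over all $\Sigma$ with $\rank\Sigma\le K$ and $\max_k\Sigma_{kk}\le\sigma^2$. Then
\[
    \max\Bigl\{\frac{N_\star^{1/4}}{4},\ \frac{N_\star}{40K^{3/2}}\Bigr\}
    \ \le\ \frac\sigma G\,\gamma_K^*\ \le\
    \max\Bigl\{4N_\star^{1/4},\ \frac{12N_\star}{K^{3/2}}\Bigr\}.
\]
The upper bound is attained by staircase blocks. The lower bound holds already for ridge-regularized empirical risks whose individual losses are convex, smooth and Lipschitz.
\end{theorem}

Taking $K=N$ places no restriction on the correlation. For $\mu=0$, the fourth-root lower bound needs only the average constraint $\tr\Sigma\le N\sigma^2$.

\begin{proof}[Proof sketch]
We build objectives in which one coordinate records the step number, and step $k$ projects the other coordinates onto a prescribed line. If the lines turn slowly, the influence of one record follows them and accumulates to order $N_\star\eta G$. The noise is seen only through its components along the lines (Proposition~\ref{prop:path}). Random quarter turns, each lasting order $\sqrt{N_\star}$ steps, reduce its variance to $O(N_\star^{3/2}\eta^2\sigma^2)$. When the rank is $K$, the Borsuk--Ulam theorem supplies at most $K$ half turns that cancel all the noise except what enters during the turns. Each turn takes $O(K)$ steps, which leaves variance $O(K^3\eta^2\sigma^2)$.
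\end{proof}

The same objectives show that both the conclusion and the hypothesis of Theorem~\ref{thm:draws} are sharp.

\begin{theorem}[The transition at square-root reuse]\label{thm:transition}
Let $\mu=0$, and let $\Sigma$ be the covariance of a schedule with $m_K=N$.
\begin{enumerate}
\item If $b_1\le\dots\le b_K$, then $\gamma(\Sigma)\ge\sqrt K\,G/\sigma$.
\item If $H=\sum_j1/b_j$, then $\gamma(\Sigma)\ge C^{-1}e^{-CH}\,NG/\sigma$ for an absolute constant $C$.
\item Fix $a\ge0$ and take $b_j=\lceil(j/3)^a\rceil$. Then, with constants depending only on $a$,
\[
    \frac\sigma G\,\gamma(\Sigma)\asymp
    \begin{cases}N^{1/(2+2a)}&\text{if }a\le1,\\ N&\text{if }a>1.\end{cases}
\]
\end{enumerate}
\end{theorem}

For any $c>0$, the schedule $b_j=\lceil j/q\rceil$ with an integer $q\ge1+2/c$ satisfies \eqref{eq:rule} (Lemma~\ref{lem:stairs}). By item~1, Theorem~\ref{thm:draws} then determines its worst-case privacy within a factor $1+c$. Item~3 includes independent noise at $a=0$. Privacy improves with longer reuse up to $a=1$, and beyond that point it is worse than with no reuse at all.

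\subsection{General correlated noise}

A schedule is laid out from the end, so it requires $N$ to be known in advance. The next bound applies in particular to stationary noise.

\begin{theorem}[Last-iterate privacy for a general covariance]\label{thm:correlated}
Let Assumptions~\ref{ass:convex} and~\ref{ass:sens} hold, and let the noise be $\Normal(0,\Sigma\otimes I_d)$ with $\Sigma$ nonsingular. Suppose $\alpha,\beta\ge0$ satisfy
\begin{equation}\label{eq:precision}
    x^\top\Sigma^{-1}x\le\alpha\sum_{k=0}^{N-1}x_k^2+\beta\sum_{k=0}^{N-1}(x_k-x_{k-1})^2
    \qquad\text{for all }x\in\R^N,
\end{equation}
where $x_{-1}=0$. With $\bar N=\lceil N_\star\rceil$, the release $w_N$ is $\gamma$-GDP for
\[
    \gamma^2=4G^2\bigl(\alpha\bar N+4\beta\log(e\bar N)\bigr).
\]
For the autoregressive covariance $\Sigma_{kl}=\sigma^2(1-1/\tau)^{|k-l|}$ with $\tau\ge1$, one may take $\alpha=1/(\tau\sigma^2)$ and $\beta=\tau/\sigma^2$.
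\end{theorem}

The choice $\tau^2=\bar N/\log(e\bar N)$ gives $\gamma=\sqrt{20}\,(\bar N\log(e\bar N))^{1/4}G/\sigma$. At fixed $\tau$ the bound increases with $\bar N$, so it also covers the release of any one earlier iterate. When $\mu>0$, a single noise process serves every $N$.

\subsection{Utility}

\begin{theorem}[Excess empirical risk]\label{thm:utility}
Let Assumption~\ref{ass:convex} hold. Consider a schedule with $m_K=N$ whose longest block has length $b$.
\begin{enumerate}
\item For every $u\in\W$,
\[
    \E F_S(w_N)-F_S(u)\le\frac{\|w_0-u\|^2}{2\eta N}+\eta\,b\,d\sigma^2(1+2\log N).
\]
\item If $\W=\R^d$ and the particular objective $F_S$ is $\mu_S$-strongly convex with $\mu_S>0$, then
\[
    \E F_S(w_N)-\min F_S\le(1-\eta\mu_S)^N\bigl(F_S(w_0)-\min F_S\bigr)+\frac{d\sigma^2}{2\mu_S}.
\]
\end{enumerate}
\end{theorem}

Calibrate the staircase to $\gamma$-GDP using convexity alone. Then $\sigma^2=O(\sqrt N G^2/\gamma^2)$ and $b=O(\sqrt N)$. If $\|w_0-u\|\le R$ and $N\ge LR\gamma/(G\sqrt d)$, we may take $\eta N=R\gamma/(G\sqrt{d\log(eN)})$. Item~1 then gives excess risk
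\[
    O\bigl(RG\sqrt{d\log(eN)}/\gamma\bigr).
\]
At $G=2L_\ell/n$ this is the minimax rate of \citet{bassily2014}, up to logarithmic factors.

Item~2 shows the gain on favorable data. The noise floor is $O(\sqrt N\,dG^2/(\mu_S\gamma^2))$, and $\mu_S$ need not be known or hold for neighboring datasets. For comparison, take $F_S(w)=\frac L2\|w\|^2$ and $\eta=1/L$. Independent noise calibrated in the same way has excess risk exactly $N\,dG^2/(2L\gamma^2)$, which is larger by order $\sqrt N$.

\section{Discussion}\label{sec:discussion}

\subsection{Three ways to use the noise}

The table compares the three mechanisms at $\eta=1/L$, with privacy in units of $G/\sigma$.

\begin{center}
\small
\begin{tabular}{lccc}
\toprule
& \textbf{Independent noise} & \textbf{One draw} & \textbf{Staircase}\\
& \citep{bok2024} & \citep{watkins2026} & (this paper)\\
\midrule
Draws & $N$ & $1$ & $O(\sqrt N)$\\
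Objectives & smooth, convex &
\begin{tabular}{@{}c@{}}smooth, strongly convex GLM,\\ Lipschitz Hessian\end{tabular} & smooth, convex\\
Constraints & allowed & not covered & allowed\\
Iterations & any $N$ & $N\gtrsim\kappa\log(\cdot)$ & any $N$\\
Privacy & $\min\{N,\kappa\}^{1/2}$ & $O(1)$, plus a determinant term & $\min\{N,\kappa\}^{1/4}$\\
\bottomrule
\end{tabular}
\end{center}

Where the certificate of \citet{watkins2026} applies and its determinant term is small, it is stronger than ours. This does not conflict with Theorem~\ref{thm:optimal}. Like \eqref{eq:independent}, that theorem concerns guarantees that hold for all smooth convex objectives and all starting points, and its hard instances start far from their minimizers.

\subsection{The role of the assumptions}

The upper bounds use the update only through its sensitivity, its Lipschitz constant and inequality \eqref{eq:averaged}. That inequality is stronger than the nonexpansiveness used with independent noise, and the strengthening is essential. A rotation is nonexpansive, yet it can cancel a constant perturbation over a full period without shrinking anything. It is equally essential that the draws and the intermediate iterates remain secret.

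Our optimality statements concern the recursion \eqref{eq:gd} at a given noise level. They do not improve the minimax risk, which other algorithms already attain \citep{bassily2014,feldman2020}. They also do not exclude gains from changing the algorithm, for example by averaging iterates or decreasing the step size.

\subsection{Computational cost and minibatches}

Reuse needs no additional gradient evaluations and stores one vector. It also applies to minibatches. With $J$ disjoint batches per epoch, Proposition~\ref{prop:batches} gives $\gamma^2=O(J^2+\sqrt N)\,G^2/\sigma^2$ on convex objectives. The corresponding bound for independent noise and cyclic batches has order $(J^2+N)\,G^2/\sigma^2$ \citep[Theorem~4.5, as $\mu\to0$]{bok2024}. We leave open how to combine reuse with amplification by sampling.

\appendix

\section{A fixed shift keeps its effect}\label{app:shift}

\subsection{The update map}

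Fix neighbors $S,S'$ and put $s=\eta G$. Define $T(y)=\Pi y-\eta\nabla F_S(\Pi y)$, and define $T'$ in the same way from $S'$. We follow the points before projection,
\[
    y_0=w_0,\qquad y_{k+1}=T(y_k)-\eta z_k,
\]
so that $w_k=\Pi y_k$. The run on $S'$ is written $y_k'$.

\begin{lemma}[Properties of the update]\label{lem:update}
For all $x,y\in\R^d$, we have $\|Ty-T'y\|\le s$, $\|Tx-Ty\|\le\rho\|\Pi x-\Pi y\|$, and
\begin{equation}\label{eq:averaged}
    \|Tx-Ty\|^2\le\|x-y\|^2-\theta^{-1}\bigl\|(x-y)-(Tx-Ty)\bigr\|^2 .
\end{equation}
If the two runs use the same noise before step $k\le N$, then
\begin{equation}\label{eq:start}
    \|Ty_k-T'y_k'\|\le s+\min\{sk,\ sN_\star,\ \diam\W\}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim is Assumption~\ref{ass:sens}, and the second is item~1 of Lemma~\ref{lem:convex}. Let
\[
    r_1=(x-y)-(\Pi x-\Pi y),\qquad r_2=\eta\bigl(\nabla F_S(\Pi x)-\nabla F_S(\Pi y)\bigr).
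\]
Items~1 and~2 of Lemma~\ref{lem:convex}, with $\eta L\le1$, give
\[
    \|Tx-Ty\|^2\le\|\Pi x-\Pi y\|^2-\Bigl(\frac2{\eta L}-1\Bigr)\|r_2\|^2
    \le\|x-y\|^2-\|r_1\|^2-\frac{\|r_2\|^2}{\eta L}.
\]
If $\W=\R^d$, then $r_1=0$. Otherwise Cauchy--Schwarz gives $\|r_1+r_2\|^2\le(1+\eta L)(\|r_1\|^2+\|r_2\|^2/(\eta L))$. This proves \eqref{eq:averaged} in both cases.

With common noise, $\|y_{i+1}-y'_{i+1}\|\le\rho\|y_i-y_i'\|+s$, so $\|y_k-y_k'\|\le s\min\{k,N_\star\}$. Since $\|Ty_k-T'y_k'\|\le\|\Pi y_k-\Pi y_k'\|+s$, we obtain \eqref{eq:start}.
\end{proof}

\subsection{The shift lemma}

In the next lemma, $D$ is the initial difference between two runs and $\lambda D$ is subtracted from the difference $b$ times. Between subtractions, a map satisfying \eqref{eq:averaged} acts. The conclusion is the bound that would hold if that map were the identity.

\begin{lemma}[Fixed shift]\label{lem:shift}
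Let $b\ge1$ be an integer, and let $\lambda,\theta>0$ satisfy
\begin{equation}\label{eq:gain}
    \tfrac12\theta\lambda\, b(b-1)\le1-\lambda b .
\end{equation}
Let $\delta_1=(1-\lambda)D$ and $\delta_{i+1}=\delta_i-r_i-\lambda D$ for $1\le i<b$, where the vectors $r_i$ satisfy
\begin{equation}\label{eq:r}
    \|\delta_i-r_i\|^2\le\|\delta_i\|^2-\theta^{-1}\|r_i\|^2 .
\end{equation}
Then $\|\delta_b\|\le(1-\lambda b)\|D\|$.
\end{lemma}

\begin{proof}
The case $b=1$ is immediate, so let $b\ge2$. Put $\ell_i=1-\lambda i$. By \eqref{eq:gain}, $\ell_1>\dots>\ell_b>0$. Let $q_i=\sum_{t<i}r_t$, so that $q_1=0$ and $\delta_i=\ell_iD-q_i$.

Inequality \eqref{eq:r} says that $2\ip{\delta_i}{r_i}\ge(1+\theta^{-1})\|r_i\|^2$. Since $2\ip{q_i}{r_i}+\|r_i\|^2=\|q_{i+1}\|^2-\|q_i\|^2$, it can be rewritten as
\[
    2\ell_i\ip D{r_i}\ge\|q_{i+1}\|^2-\|q_i\|^2+\theta^{-1}\|r_i\|^2 .
\]
Divide by $\ell_i$ and sum over $1\le i<b$. With $\mathcal E=\sum_{i<b}\|r_i\|^2/\ell_i$, summation by parts gives
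\begin{equation}\label{eq:parts}
    2\ip D{q_b}\ \ge\ \frac{\|q_b\|^2}{\ell_b}+\frac{\mathcal E}{\theta}
    -\sum_{i=2}^b\Bigl(\frac1{\ell_i}-\frac1{\ell_{i-1}}\Bigr)\|q_i\|^2 .
\end{equation}
By Cauchy--Schwarz, $\|q_i\|^2\le\mathcal E\sum_{t<i}\ell_t$. Exchanging the order of summation, the last sum in \eqref{eq:parts} is at most
\[
    \mathcal E\sum_{t=1}^{b-1}\ell_t\Bigl(\frac1{\ell_b}-\frac1{\ell_t}\Bigr)
    =\frac{\mathcal E}{\ell_b}\sum_{t=1}^{b-1}\lambda(b-t)
    =\mathcal E\,\frac{\lambda b(b-1)}{2\ell_b}\le\frac{\mathcal E}\theta ,
\]
where the final step is \eqref{eq:gain}. Hence $2\ell_b\ip D{q_b}\ge\|q_b\|^2$, and
\[
    \|\delta_b\|^2=\ell_b^2\|D\|^2-2\ell_b\ip D{q_b}+\|q_b\|^2\le\ell_b^2\|D\|^2.\qedhere
\]
\end{proof}

\section{Privacy}\label{app:privacy}

\subsection{Reused perturbations}

\begin{proof}[Proof of Theorem~\ref{thm:draws}]
Give both runs the same noise before block $K$, and condition on it. It suffices to prove \eqref{eq:gdp} conditionally, because its right side is a concave function of $P_{S'}(E)$.

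The run on $S$ uses the draws $\xi_j$. The run on $S'$ will use shifted draws $\xi_j'$, which we define in chronological order $j=K,\dots,1$. We maintain the following bound at the first step $k=N-m_j$ of block $j$:
\begin{equation}\label{eq:invariant}
    D_j:=Ty_k-T'y_k'\quad\text{satisfies}\quad\|D_j\|\le R_j:=(c\,m_j+1)s .
\end{equation}
For $j=K$ it follows from \eqref{eq:start} and \eqref{eq:cover}.

\emph{One block.} Assume \eqref{eq:invariant}. Write $b=b_j$, and set
\[
    \lambda=\frac{(1+c)s}{R_j},\qquad \xi_j'=\xi_j-\frac{\lambda}{\eta}D_j .
\]
The shift has norm at most $(1+c)G$, and it depends only on draws used before block $j$. Within the block,
\[
    y'_{k+i}=T'y'_{k+i-1}-\eta\xi_j+\lambda D_j,\qquad 1\le i\le b.
\]
Define an auxiliary run by $\tilde y_{k+1}=y'_{k+1}$ and $\tilde y_{k+i}=T\tilde y_{k+i-1}-\eta\xi_j+\lambda D_j$ for $2\le i\le b$. It differs from $y'$ only in using $T$ for $b-1$ steps, so Lemma~\ref{lem:update} gives
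\[
    \|\tilde y_{k+b}-y'_{k+b}\|\le(b-1)s.
\]
By \eqref{eq:averaged}, the differences $\delta_i=y_{k+i}-\tilde y_{k+i}$ satisfy the recursion of Lemma~\ref{lem:shift} with $D=D_j$. By \eqref{eq:rule},
\[
    R_j(1-\lambda b)=\bigl(c\,m_{j-1}-(b-1)\bigr)s\ \ge\ \tfrac12(1+c)\theta\, b(b-1)s=R_j\cdot\tfrac12\theta\lambda\, b(b-1).
\]
Thus \eqref{eq:gain} holds, and $\|\delta_b\|\le(c\,m_{j-1}-(b-1))s$. Adding the two estimates,
\[
    \|y_{k+b}-y'_{k+b}\|\le c\,m_{j-1}\,s .
\]
If $j>1$, Lemma~\ref{lem:update} now gives \eqref{eq:invariant} for $j-1$. If $j=1$, then $m_0=0$ gives $y_N=y_N'$.

\emph{Conclusion.} Let $\mathcal M_S(\xi)$ denote the release as a function of the draws. We have shown that $\mathcal M_S(\xi)=\mathcal M_{S'}(\xi')$ for every $\xi$. The two output laws are therefore the images of the laws of $\xi'$ and of $\xi$ under the same map $\mathcal M_{S'}$. The shifts are adapted, and $\sum_j\|\xi_j'-\xi_j\|^2\le K(1+c)^2G^2$. After rescaling by $\sigma$, Lemma~\ref{lem:adapted} gives \eqref{eq:gdp}.
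\end{proof}

\begin{lemma}[Staircases]\label{lem:stairs}
Suppose that each of the lengths $1,\dots,b_j-1$ occurs at least $q$ times among $b_1,\dots,b_{j-1}$, and that $cq\ge1+(1+c)\theta$. Then \eqref{eq:rule} holds at $j$.
\end{lemma}

\begin{proof}
This is trivial if $b_j=1$. If $b=b_j\ge2$, then
\[
    c\,m_{j-1}\ge cq\,\frac{b(b-1)}2\ge(b-1)\Bigl(\frac b2+\frac{(1+c)\theta}2\,b\Bigr),
\]
and $b/2\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fourth}]
Take $c=1$. Lemma~\ref{lem:stairs} applies with $q=3$ when $\theta\le1$ and with $q=5$ when $\theta\le2$, also to a block that was cut short. Apply Theorem~\ref{thm:draws} to the last $K=\lceil\sqrt{2qN_\star}\,\rceil$ blocks, or to all blocks if there are fewer. Either these cover all steps, or $m_K\ge\sum_{j\le K}j/q\ge K^2/(2q)\ge N_\star$. In both cases \eqref{eq:cover} holds. The argument with $\diam\W/(\eta G)$ is the same.
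\end{proof}

\subsection{Minibatches}

\begin{proposition}\label{prop:batches}
Let step $k$ use a convex $L$-smooth objective $F_{S,k}$. Suppose that, for each pair of neighbors, the gradient sensitivities $G_k$ of these objectives satisfy $\sum_{k\ge N-m}G_k\le(m+J-1)G$ for $0\le m\le N$, where $J\ge1$. If a schedule with $m_K=N$ satisfies \eqref{eq:rule} with $c=1$, then $w_N$ is $\gamma$-GDP with
\[
    \gamma^2=\bigl(4(K-1)+(J+1)^2\bigr)G^2/\sigma^2.
\]
\end{proposition}

The hypothesis holds for whole epochs of $J$ equal disjoint batches, chosen independently of the data, when $G=2L_\ell/n$. Indeed, the last $m$ steps meet $\lceil m/J\rceil$ epochs, and each epoch has one affected step, of sensitivity $JG$.

\begin{proof}
Let $\Gamma(m)=\eta\sum_{k\ge N-m}G_k$. Repeat the proof of Theorem~\ref{thm:draws} with step-dependent maps $T,T'$, with
\[
    R_j=(2m_j+J-1)s-\Gamma(m_j-1)
\]
and $\lambda=2s/R_j$. Initially $\|D_K\|\le\Gamma(N)-\Gamma(N-1)\le R_K$. The hypothesis gives $R_j(1-\lambda b_j)\ge(m_{j-1}-(b_j-1))s$, so \eqref{eq:gain} holds as before. For $j>1$, the change of dataset contributes at most $\Gamma(m_j-1)-\Gamma(m_{j-1}-1)$ between $D_j$ and $D_{j-1}$. Hence
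\[
    \|D_{j-1}\|\le R_j-2sb_j+\Gamma(m_j-1)-\Gamma(m_{j-1}-1)=R_{j-1}.
\]
Finally, \eqref{eq:rule} forces $b_1=1$, so $R_1=(J+1)s$. Shift the last draw by the full amount $D_1/\eta$, and apply Lemma~\ref{lem:adapted}.
\end{proof}

\subsection{General covariances}

\begin{proof}[Proof of Theorem~\ref{thm:correlated}]
Let $k_0=N-\bar N\ge0$. Drive the run on $S'$ by $z_k'=z_k-2Gu_k$, where $u_k=0$ for $k<k_0$ and
\[
    u_k=\frac{Ty_k-T'y_k'}{(N-k+1)s}\qquad\text{for }k\ge k_0 .
\]
For $k\ge k_0$ this gives $y_{k+1}-y'_{k+1}=(N-k-1)s\,u_k$. In particular $y_N=y_N'$. By \eqref{eq:start}, $\|u_{k_0}\|\le1$.

\emph{Size and variation of the shifts.} Let $k\ge k_0$ with $m=N-k-1\ge1$. Write
\[
    Ty_{k+1}-Ty'_{k+1}=ms\,\hat u,\qquad Ty'_{k+1}-T'y'_{k+1}=s\,g.
\]
Then $u_{k+1}=(m\hat u+g)/(m+1)$. Lemma~\ref{lem:update} gives $\|g\|\le1$ and
\[
    \theta^{-1}\|\hat u-u_k\|^2\le\|u_k\|^2-\|\hat u\|^2 .
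\]
By induction, $\|u_k\|\le1$ for all $k$. The identity
\[
    \|u_{k+1}\|^2=\frac{m\|\hat u\|^2+\|g\|^2}{m+1}-m\|u_{k+1}-\hat u\|^2
\]
shows that $\|u_{k+1}-\hat u\|^2\le\|\hat u\|^2-\|u_{k+1}\|^2+1/(m+1)$. By Cauchy--Schwarz and $\theta\le2$,
\[
    \|u_{k+1}-u_k\|^2\le(1+\theta)\bigl(\|u_{k+1}-\hat u\|^2+\theta^{-1}\|\hat u-u_k\|^2\bigr)
    \le3\Bigl(\|u_k\|^2-\|u_{k+1}\|^2+\frac1{m+1}\Bigr).
\]
Sum over $1\le m<\bar N$ and include the jump at $k_0$. With $u_{-1}=0$, we get
\[
    \sum_k\|u_k\|^2\le\bar N,\qquad \sum_k\|u_k-u_{k-1}\|^2\le1+3(1+\log\bar N)\le4\log(e\bar N).
\]

\emph{Cost.} Write $\Sigma=CC^\top$ with $C$ lower triangular, so that $z=(C\otimes I_d)\xi$ for a standard Gaussian $\xi$. Replacing $z$ by $z'$ shifts $\xi$ by $h=-2G(C^{-1}\otimes I_d)u$. Since $C^{-1}$ is lower triangular and $u_k$ depends only on $z_0,\dots,z_{k-1}$, the shift $h$ is adapted. Applying \eqref{eq:precision} to each coordinate of $u$ gives $\|h\|^2\le\gamma^2$. Lemma~\ref{lem:adapted} concludes the argument as in Theorem~\ref{thm:draws}.

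\emph{Autoregressive noise.} With $\phi=1-1/\tau$,
\[
    \sigma^2x^\top\Sigma^{-1}x=x_0^2+\sum_{k\ge1}\frac{(x_k-\phi x_{k-1})^2}{1-\phi^2}.
\]
Write $x_k-\phi x_{k-1}=\phi(x_k-x_{k-1})+(1-\phi)x_k$. By Cauchy--Schwarz its square is at most $(1+\phi)[\phi(x_k-x_{k-1})^2+(1-\phi)^2x_k^2]$. The $k$-th summand is therefore at most $\tau(x_k-x_{k-1})^2+x_k^2/\tau$. Also $x_0^2\le\tau(x_0-x_{-1})^2$.
\end{proof}

\section{Lower bounds}\label{app:lower}

Throughout this appendix we work in the setting of Section~\ref{subsec:optimal}.

\subsection{Objectives that follow a prescribed path}

\begin{proposition}[Path bound]\label{prop:path}
Let $v_0,\dots,v_{N-1}\in\R^{d-1}$ be unit vectors with $\ip{v_{k-1}}{v_k}>0$ for $1\le k<N$. Put
\[
    p_k=\rho^{N-1-k}\prod_{i=k+1}^{N-1}\ip{v_{i-1}}{v_i},\qquad
    V=\sum_{k,l}\Sigma_{kl}\,p_kp_l\ip{v_k}{v_l}.
\]
Then $\gamma(\Sigma)\ge G\sum_kp_k/\sqrt V$, where the right side is infinite if $V=0$.
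\end{proposition}

\begin{proof}
We may assume $\mu>0$, so that $0<\rho<1$. The case $\mu=0$ follows by letting $\mu\downarrow0$, since strongly convex objectives are convex and the bound is continuous in $\rho$.

\emph{The losses.} Write $w=(t,x)\in\R\times\R^{d-1}$. Set $L_0=L-\mu$, $v_{-1}=v_0$ and $Q_k=I-v_{k-1}v_{k-1}^\top$. Take $n$ so large that $A=nG/2-1-\sqrt n$ is positive, and let $t_0>0$ be chosen below. For $\nu\in\{-1,0,1\}$, define
\[
    \Psi_\nu(t,x)=\max_{0\le k<N}\Bigl\{\rho^kt-\tfrac12\rho^{2k}t_0
    +\sqrt n\,\bigl\|Q_k(x+\nu Av_k/L_0)\bigr\|+\nu A\ip{v_k}x\Bigr\}.
\]
This function is convex and Lipschitz with constant $1+\sqrt n+A=nG/2$. Let
\[
    f_\nu(w)=\min_y\Bigl\{\Psi_\nu(y)+\frac{L_0}2\|w-y\|^2\Bigr\}.
\]
By item~3 of Lemma~\ref{lem:convex}, $f_\nu$ is convex, $L_0$-smooth and $nG/2$-Lipschitz. For datasets $S\in\{-1,0,1\}^n$, the objectives $F_S=\frac1n\sum_if_{S_i}+\frac\mu2\|\cdot\|^2$ therefore satisfy Assumptions~\ref{ass:convex} and~\ref{ass:sens}.

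\emph{Their gradients.} Let
\[
    U_k=\bigl\{(t,x):\ |t-\rho^kt_0|\le\eta(N+\sqrt n),\ \|x\|\le\eta\sqrt n\bigr\}.
\]
We claim that, if $t_0$ is large enough, then for all $k$ and $\nu$,
\begin{equation}\label{eq:gradient}
    \nabla f_\nu(t,x)=\bigl(\rho^k,\ L_0Q_kx+\nu Av_k\bigr)\qquad\text{on }U_k .
\end{equation}
Call the right side $g$. By item~3 of Lemma~\ref{lem:convex}, it suffices to show that $g$ is a subgradient of $\Psi_\nu$ at
\[
    y=w-g/L_0=\bigl(t-\rho^k/L_0,\ x-Q_kx-\nu Av_k/L_0\bigr).
\]
At $y$ the norm in the $k$-th term of the maximum vanishes. The subgradients of that term are therefore $(\rho^k,\sqrt n\,Q_ku+\nu Av_k)$ with $\|u\|\le1$. They include $g$, because $L_0\|x\|\le\sqrt n$. Moreover, at $y$ the $k$-th term exceeds the $j$-th by
\[
    \tfrac12t_0(\rho^k-\rho^j)^2+O(1),
\]
where the $O(1)$ term is bounded on $U_k$ independently of $t_0$. For large $t_0$ the $k$-th term attains the maximum, so its subgradients are subgradients of $\Psi_\nu$. This proves \eqref{eq:gradient}.

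\emph{The trajectory.} Start at $w_0=(t_0,0)$, and consider the neighbors $S_\pm=(0,\dots,0,\pm1)$. Write $w_k=(t_k,x_k)$ and $z_k=(z_k^t,z_k^x)$. Let $\Omega_n$ be the event that $NG+\sum_k\|z_k\|\le\sqrt n$. If $w_k\in U_k$, then \eqref{eq:gradient} and $\eta L_0=\rho$ give
\[
    t_{k+1}=\rho t_k-\eta(\rho^k+z_k^t),\qquad
    x_{k+1}=\rho\ip{v_{k-1}}{x_k}v_{k-1}-\eta\Bigl(z_k^x\pm\frac Anv_k\Bigr).
\]
On $\Omega_n$, induction on $k$ now shows that
\[
    |t_k-\rho^kt_0|\le\eta\sum_{i<k}(1+\|z_i\|),\qquad \|x_k\|\le\eta\sum_{i<k}(G+\|z_i\|),
\]
and hence that $w_k\in U_k$ for all $k<N$. Take the inner product of the recursion for $x_{k+1}$ with $v_k$ and unroll it. On $\Omega_n$,
\[
    \ip{v_{N-1}}{x_N}=-\eta\Bigl(\sum_kp_k\ip{v_k}{z_k^x}\ \pm\ \frac An\sum_kp_k\Bigr).
\]

\emph{The test.} The first sum has law $\Normal(0,V)$. As $n\to\infty$, we have $\Pr(\Omega_n)\to1$ and $A/n\to G/2$. Let $\Delta=G\sum_kp_k/\sqrt V$. The probability that $\ip{v_{N-1}}{x_N}>0$ tends to $\Phi(\Delta/2)$ under $S_-$ and to $\Phi(-\Delta/2)$ under $S_+$. Thus \eqref{eq:gdp} can hold for all $n$ only if $\gamma\ge\Delta$.
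\end{proof}

\subsection{The optimal trade-off}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
\emph{Upper bound.} If $K\ge\sqrt{6N_\star}$, use the last $\lceil\sqrt{6N_\star}\,\rceil$ staircase blocks, or all of them if there are fewer, and no earlier noise. The proof of Corollary~\ref{cor:fourth} gives
\[
    \sigma\gamma/G\le2\bigl(\sqrt{6N_\star}+1\bigr)^{1/2}\le4N_\star^{1/4}.
\]
Otherwise use the last $K$ staircase blocks in the same way, and take $c=6N_\star/K^2>1$. Lemma~\ref{lem:stairs} applies because $3c\ge2+c$. Either the blocks cover all steps, or $c\,m_K\ge cK^2/6=N_\star$. Theorem~\ref{thm:draws} gives $\sigma\gamma/G\le2c\sqrt K=12N_\star/K^{3/2}$.

\emph{A family of paths.} For the lower bounds, fix an admissible $\Sigma$ and write $\Sigma_{kl}=\ip{a_k}{a_l}$ with $a_k\in\R^K$. Let $e_0,e_1,e_2\in\R^{d-1}$ be orthonormal. For an integer $B\ge2$, put $\omega=\pi/(2B)$. For $i\ge0$, define
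\[
    \chi_i(k)=\cos\bigl(\omega(k-iB)\bigr)\,\mathbf 1\{|k-iB|<B\}.
\]
For $iB\le k\le(i+1)B$, only $\chi_i(k)$ and $\chi_{i+1}(k)$ can be nonzero, and they are the cosine and sine of $\omega(k-iB)$. Hence, for any signs $\varepsilon_i$, the vectors
\[
    u_k=\sum_i\varepsilon_i\,\chi_i(k)\,e_{i\bmod2}
\]
have unit length and satisfy $\ip{u_{k-1}}{u_k}=\cos\omega$. Given angles $\psi_k\in[-\pi/2,\pi/2]$, set
\[
    v_k=\cos\psi_k\,u_k+\sin\psi_k\,e_2.
\]
Then
\begin{equation}\label{eq:angles}
    \ip{v_{k-1}}{v_k}=\cos(\psi_k-\psi_{k-1})-(1-\cos\omega)\cos\psi_{k-1}\cos\psi_k .
\end{equation}
The weights $p_k$ thus do not depend on the signs. Averaging $V$ over independent uniform signs gives
\[
    \E_\varepsilon V=\Bigl\|\sum_kp_k\sin\psi_k\,a_k\Bigr\|^2+\sum_i\Bigl\|\sum_kp_k\cos\psi_k\,\chi_i(k)\,a_k\Bigr\|^2 .
\]
Each $\chi_i$ has fewer than $2B$ nonzero values, and $\sum_i\chi_i(k)^2=1$. By Cauchy--Schwarz, some choice of signs satisfies
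\begin{equation}\label{eq:variance}
    V\le\Bigl\|\sum_kp_k\sin\psi_k\,a_k\Bigr\|^2+2B\sum_kp_k^2\cos^2\psi_k\,\Sigma_{kk}.
\end{equation}

\emph{The fourth root.} Take $\psi_k=0$ and $B=\lceil2\sqrt{N_\star}\,\rceil\le3\sqrt{N_\star}$. Then
\[
    p_{N-1-j}=(\rho\cos\omega)^j\ge\rho^j(1-j\omega^2/2).
\]
Also $\sum_{j<N}j\rho^j=\sum_{t=1}^{N-1}\sum_{j=t}^{N-1}\rho^j\le N_\star^2$ and $\omega^2/2\le\pi^2/(32N_\star)$. Therefore
\[
    \sum_kp_k\ge(1-\pi^2/32)N_\star\ge\tfrac23N_\star.
\]
By \eqref{eq:variance}, $V\le2B\sigma^2N_\star\le6\sigma^2N_\star^{3/2}$. For $\mu=0$ this step uses only $\tr\Sigma\le N\sigma^2$. Proposition~\ref{prop:path} gives
\[
    \frac\sigma G\,\gamma(\Sigma)\ge\frac2{3\sqrt6}N_\star^{1/4}\ge\frac14N_\star^{1/4}.
\]

\emph{The rank bound.} Take $B=13K$. We parametrize sign functions by a sphere, as in the proof of the Hobby--Rice theorem by \citet{pinkus1976}. For a unit vector $x\in\R^{K+1}$, split $[0,N+B]$ into $K+1$ consecutive intervals of lengths $(N+B)x_i^2$, and let $h_x=\operatorname{sign}x_i$ on the $i$-th interval. Almost everywhere, $h_x$ is a $\pm1$-valued step function with at most $K$ jumps. The map $x\mapsto h_x$ is odd and continuous into $L^1$. Set
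\[
    \psi_k=\omega\int_k^{k+B}h_x(t)\,dt\in[-\pi/2,\pi/2].
\]
We have $\cos\psi_k=0$ unless $(k,k+B)$ contains a jump, which happens for at most $KB$ indices. Furthermore,
\[
    \psi_k-\psi_{k-1}=\omega\int_{k-1}^k\bigl(h_x(t+B)-h_x(t)\bigr)dt .
\]
The integrand is bounded by $2$ and is nonzero on a set of total measure at most $KB$. Hence $|\psi_k-\psi_{k-1}|\le2\omega$ and $\sum_k|\psi_k-\psi_{k-1}|\le2\omega KB$. By \eqref{eq:angles},
\[
    \sum_k\bigl(1-\ip{v_{k-1}}{v_k}\bigr)\le2\omega^2KB+\tfrac12\omega^2KB=\frac{5\pi^2}{104}<\frac12 .
\]
All consecutive inner products are therefore positive, and any product of them is at least $1/2$. So $\sum_kp_k\ge N_\star/2$ for every $x$.

By \eqref{eq:angles}, each $p_k$ is an even continuous function of $x$. The map $x\mapsto\sum_kp_k\sin\psi_k\,a_k\in\R^K$ is thus odd and continuous, and it has a zero by Lemma~\ref{lem:borsuk}. At that zero, \eqref{eq:variance} gives $V\le2KB^2\sigma^2=338K^3\sigma^2$. Since $2\sqrt{338}<40$, Proposition~\ref{prop:path} completes the proof.
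\end{proof}

\subsection{The transition}

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
Here $\rho=1$, and the variance in Proposition~\ref{prop:path} is
\[
    V=\sigma^2\sum_j\Bigl\|\sum_{k\in\text{block }j}p_kv_k\Bigr\|^2 .
\]

\emph{Item 1.} Keep $v_k$ constant on each block. In passing from block $j+1$ to block $j$, turn it by the angle whose cosine is $b_j/b_{j+1}\in(0,1]$. Then $p_k=b_1/b_j$ on block $j$. Hence $\sum_kp_k=Kb_1$ and $V=Kb_1^2\sigma^2$, which gives the claim.

\emph{Item 2.} We use a planar path and identify the plane with $\mathbb C$. On blocks shorter than $10$, put $\omega_k=0$. Split every other block, of length $b$, into consecutive runs of lengths $r=\lfloor b/2\rfloor$ and $r'=\lceil b/2\rceil$. Put $\omega_k=2\pi/r$ on the first run and $\omega_k=-2\pi/r'$ on the second. Define
\[
    P_0=1,\qquad P_{k+1}=(1+\mathrm i\tan\omega_k)P_k,\qquad v_k=P_k/|P_k| .
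\]
Since $|\omega_k|\le2\pi/5$, we have $\ip{v_k}{v_{k+1}}=\cos\omega_k=|P_k|/|P_{k+1}|>0$. Thus $p_kv_k=P_k/|P_{N-1}|$, and
\begin{equation}\label{eq:planar}
    \frac\sigma G\,\gamma(\Sigma)\ \ge\ \sum_{k<N}|P_k|\Bigm/\Bigl(\sum_j\Bigl|\sum_{k\in\text{block }j}P_k\Bigr|^2\Bigr)^{1/2}.
\end{equation}

Consider a run of length $r\ge5$ that starts at the value $P$ and has $\omega_k=\pm2\pi/r$. It makes one full turn and ends at $g(r)P$, where $g(r)=\cos(2\pi/r)^{-r}$. Telescoping $P_{k+1}-P_k=\mathrm i\tan(\omega_k)P_k$ shows that the sum of $P_k$ over the run is $\mp\mathrm i\varphi(r)P$, where $\varphi(r)=(g(r)-1)/\tan(2\pi/r)$. Taylor expansion gives, uniformly for $r\ge5$,
\[
    g(r)=1+\frac{2\pi^2}r+O(r^{-2}),\qquad \varphi(r)=\pi+O(r^{-1}).
\]
It follows that $1\le|P_k|\le e^{C_1H}$ for all $k$, with $C_1$ absolute. A block of length $b\ge10$ that starts at $P$ has sum
\[
    -\mathrm iP\bigl(\varphi(r)-g(r)\varphi(r')\bigr)=O(|P|/b).
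\]
A shorter block has sum $bP$, which is also $O(|P|/b)$. The numerator of \eqref{eq:planar} is at least $N$. Since $\sum_jb_j^{-2}\le H$, the denominator is $O(\sqrt H e^{C_1H})$. The bound $\sqrt H\le e^H$ finishes the proof of item~2.

\emph{Item 3.} We have $N\asymp K^{1+a}$. If $a=0$, all blocks have length one and \eqref{eq:rule} is trivial. If $0<a\le1$, the length $l$ is taken at the integers $j\in(3(l-1)^{1/a},3l^{1/a}]$. There are at least three of these, so Lemma~\ref{lem:stairs} applies with $c=1$. In both cases, Theorem~\ref{thm:draws} and item~1 give $\sqrt K\le\sigma\gamma(\Sigma)/G\le2\sqrt K$.

If $a>1$, then $H\le3^a\sum_{j\ge1}j^{-a}<\infty$, and item~2 gives a lower bound of order $N$. For the upper bound, apply Theorem~\ref{thm:draws} with $c=N$ to the last block alone, which has length one.
\end{proof}

\section{Utility}\label{app:utility}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
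Write $F=F_S$ and $g_k=\nabla F(w_k)$. The iterates are Lipschitz functions of the draws, so all expectations below are finite.

\emph{Item 1.} For $u\in\W$, smoothness and convexity give
\[
    F(w_{k+1})-F(u)\le\ip{g_k}{w_{k+1}-u}+\frac1{2\eta}\|w_{k+1}-w_k\|^2.
\]
The optimality condition of the projection gives $\eta\ip{g_k+z_k}{w_{k+1}-u}\le\ip{w_k-w_{k+1}}{w_{k+1}-u}$. Together,
\begin{equation}\label{eq:step}
    F(w_{k+1})-F(u)\le\frac{\|w_k-u\|^2-\|w_{k+1}-u\|^2}{2\eta}-\ip{z_k}{w_{k+1}-u}.
\end{equation}
By Lemma~\ref{lem:update}, every iterate is an $\eta b$-Lipschitz function of each single draw. Let $w_i^\circ$ be the iterate obtained by setting to zero the draw used at step $k$. It is independent of $z_k$, so for all $i$ and $k$,
\[
    |\E\ip{z_k}{w_i}|=|\E\ip{z_k}{w_i-w_i^\circ}|\le\eta b\,d\sigma^2=:\Lambda .
\]

We now use the suffix-averaging argument of \citet{shamir2013}. Let $A_t=\frac1t\sum_{k=N-t+1}^N\E F(w_k)$. Summing \eqref{eq:step} over all steps gives
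\[
    A_N\le F(u)+\frac{\|w_0-u\|^2}{2\eta N}+\Lambda.
\]
For $1\le t<N$, summing \eqref{eq:step} over the last $t$ steps with comparator $w_{N-t}$ gives $A_t\le\E F(w_{N-t})+2\Lambda$. Since $(t+1)A_{t+1}=tA_t+\E F(w_{N-t})$, we obtain $A_t\le A_{t+1}+2\Lambda/(t+1)$. Hence $\E F(w_N)=A_1\le A_N+2\Lambda\log N$.

\emph{Item 2.} Smoothness gives
\[
    F(w_{k+1})\le F(w_k)-\eta\ip{g_k}{g_k+z_k}+\frac\eta2\|g_k+z_k\|^2
    =F(w_k)-\frac\eta2\|g_k\|^2+\frac\eta2\|z_k\|^2 .
\]
Strong convexity gives $\|g_k\|^2\ge2\mu_S(F(w_k)-\min F)$. Take expectations, use $\E\|z_k\|^2=d\sigma^2$, and iterate.
\end{proof}

\section{External results}\label{app:external}

The following facts from convex analysis are standard; see \citet{bauschke2017}, and \citet[Section~2.2]{bok2024} for the contraction factor.

\begin{lemma}[Gradients, projections and envelopes]\label{lem:convex}
Let $x,y\in\R^d$.
\begin{enumerate}
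\item If $F$ is $\mu$-strongly convex with $\mu\ge0$ and $L$-smooth, then
\[
    \|\nabla F(x)-\nabla F(y)\|^2\le L\ip{\nabla F(x)-\nabla F(y)}{x-y},
\]
and $I-\eta\nabla F$ is $(1-\eta\mu)$-Lipschitz for $0<\eta\le1/L$.
\item The projection onto a nonempty closed convex set satisfies
\[
    \|\Pi x-\Pi y\|^2\le\|x-y\|^2-\|(x-y)-(\Pi x-\Pi y)\|^2.
\]
\item Let $\Psi:\R^d\to\R$ be convex and Lipschitz, and let $L_0>0$. The Moreau envelope $f(w)=\min_y\{\Psi(y)+\frac{L_0}2\|w-y\|^2\}$ is convex and $L_0$-smooth, and its Lipschitz constant is at most that of $\Psi$. If $g\in\partial\Psi(w-g/L_0)$, then $\nabla f(w)=g$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Borsuk--Ulam; see \citealp{matousek2003}]\label{lem:borsuk}
Every odd continuous map from the unit sphere of $\R^{K+1}$ to $\R^K$ has a zero.
\end{lemma}

The last result is a case of fully adaptive composition for GDP \citep{smith2022,koskela2022}. We include a short proof of the form we use.

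\begin{lemma}[Adapted Gaussian shifts]\label{lem:adapted}
Let $\xi=(\xi_1,\dots,\xi_K)$ consist of independent standard Gaussian vectors. Let $h_j$ be a measurable function of $\xi_1,\dots,\xi_{j-1}$, and suppose that $\sum_j\|h_j\|^2\le\gamma^2$ always. Then for every Borel set $E$,
\[
    \Pr(\xi+h\in E)\le\Phi\bigl(\Phi^{-1}(\Pr(\xi\in E))+\gamma\bigr).
\]
\end{lemma}

\begin{proof}
By appending one Gaussian coordinate with shift $(\gamma^2-\sum_j\|h_j\|^2)^{1/2}$, we may assume that the sum equals $\gamma^2$. The map $\xi\mapsto\xi+h$ is a triangular bijection, so $h_j$ is also a function $\tilde h_j$ of the first $j-1$ components of $\xi+h$. Relative to the standard Gaussian law, $\xi+h$ therefore has density $e^{X-\gamma^2/2}$, where
\[
    X(x)=\sum_j\ip{\tilde h_j(x_1,\dots,x_{j-1})}{x_j}.
\]
Conditioning successively gives $\E\exp(\mathrm itX+\frac{t^2}2\sum_j\|\tilde h_j\|^2)=1$ under the standard Gaussian law, for all real $t$. Hence $X\sim\Normal(0,\gamma^2)$. The likelihood ratio thus has the same law as that of $\Normal(\gamma,1)$ against $\Normal(0,1)$, and the Neyman--Pearson lemma gives the claim.
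\end{proof}

\end{document}
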